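\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\utr}{u^\dagger}
\newcommand{\vtr}{v^\dagger}

\begin{document}

\title{Inconsistency of MAP Estimators in Bayesian Nonparametric Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the maximum a posteriori (MAP) estimator for a fixed Gaussian prior recovers an unknown function $u$ once the data determine it. For the posterior measure, Doob's theorem guarantees this at almost every truth. We show that it fails for the MAP estimator in a standard problem: deblurring an image $\phi(u)$, with a Mat\'ern prior on $u$, a pointwise link $\phi$, and an injective blur acting in one direction. For the log-normal prior, the $L^2$ error of the MAP image tends to infinity as the noise vanishes. This holds for almost every truth drawn from the prior and for every truth in the Cameron-Martin space $H^\alpha$. Within a general class of links, only the affine ones give consistency at almost every truth. For links with bounded derivative we describe the limiting values of the estimator through the concave envelope of $(\phi'\circ\phi^{-1})^2$, and show that the critical smoothing order of the blur is $\alpha(2\alpha-1)$.
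\end{abstract}

\section{Introduction}

Let $\mu_0$ be a centred Gaussian measure on a separable Banach space $X$, with Cameron-Martin space $E$. Suppose that an unknown $u\in X$ is observed through $y=G(u)+\gamma\eta\in\R^J$, where $\eta$ is standard normal. With prior $\mu_0$, the posterior $\mu^y$ satisfies
\[
 \frac{\ud\mu^y}{\ud\mu_0}(u)\propto\e^{-\Phi(u)},\qquad
 \Phi(u)=\frac1{2\gamma^2}|y-G(u)|^2 .
\]
Dashti, Law, Stuart and Voss \cite{DLSV} defined a MAP estimator as a point around which small balls have asymptotically maximal posterior mass. They identified these points with the minimisers of the Onsager-Machlup functional $\Phi(u)+\frac12\|u\|_E^2$. They also proved that, for fixed $J$ and $\gamma\to0$, MAP estimators reproduce the exact data $G(\utr)$ of the truth $\utr$.

Finitely many numbers do not determine a function, so recovery of $\utr$ itself requires $J$ to grow. There are good reasons to expect recovery in that case. If the limiting forward map is injective, the posterior concentrates at $\utr$ for $\mu_0$-almost every $\utr$, by Doob's theorem. For linear $G$ the MAP estimator is the posterior mean and has the same property. The last experiment in \cite{DLSV}, with growing $J$ and a truth outside $E$, also indicates convergence. We show that this expectation is nevertheless wrong, even for $\utr=0$.

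A finite dimensional calculation suggests why. Let $y_i=aw_i+\eta_i$ for $i=1,\dots,k$, where the $w_i$ have standard normal priors and the gain $a$ depends on further unknowns. Minimising over the $w_i$, and integrating them out, leave respectively the costs
\[
 \frac{|y|^2}{2(1+a^2)}\qquad\mbox{and}\qquad
 \frac{|y|^2}{2(1+a^2)}+\frac k2\log(1+a^2).
\]
The first always favours a larger gain, and the reward is of order $k$. A MAP estimator will therefore distort the other unknowns whenever this raises the gain at a price $o(k)$.

This happens in the following problem. An image $v=\phi(u)$ on the two dimensional torus is blurred in the variable $x_2$, but not in $x_1$, and is observed in white noise. The link $\phi$ enforces positivity or bounds, and $\phi=\exp$ gives the log-normal prior. Such data arise from directional blur, or from a time series of blurred profiles. The $w_i$ correspond to the fine scales of $u$ in $x_1$, and $a^2$ to a local average in $x_2$ of
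\[
 s(v)=\phi'\bigl(\phi^{-1}(v)\bigr)^2 .
\]
Stripes too fine to survive the blur can raise this average from $s(v)$ to $S(v)$, where $S$ is the concave envelope of $s$. The difficulty is to show that global minimisers really behave in this way. They depend on the noise and are not known to be bounded, and the minimum of a nonconvex random functional has to be found to accuracy $o(k)$.

We take $E=H^\alpha$ with $\alpha\ge2$. Suppose that the blur has smoothing order $\kappa>\alpha(2\alpha-1)$, as every Gaussian blur does. Theorem~\ref{t:main} then applies to all truths in $E$ and to $\mu_0$-almost all truths. For the log-normal prior it shows that the $L^2$ norm of the MAP image tends to infinity. For links with bounded derivative it shows that the estimator takes its values, asymptotically, where $s$ meets the tangent to $S$ at the true value. Thus a logistic link recovers grey levels between $\frac13$ and $\frac23$, and replaces darker and lighter regions by two-level patterns. The posterior is consistent almost everywhere for every link (Proposition~\ref{p:doob}), but the MAP estimator is so only for affine links (Corollary~\ref{c:iff}). Theorem~\ref{t:mild} shows that the threshold $\alpha(2\alpha-1)$ is sharp for links with bounded derivative.

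The material is arranged in four further sections:
\begin{itemize}
\item section~\ref{s:setup} gives the model, the class of truths and the standard results that we use;
\item section~\ref{s:MAP} determines the behaviour of MAP estimators above the threshold;
\item section~\ref{s:cons} proves consistency of the posterior, and of MAP estimators below the threshold;
\item section~\ref{s:app} works out the conclusions for particular links.
\end{itemize}

We end with a review of related work. The small-ball theory of \cite{DLSV} was completed for general separable Banach spaces by Lambley \cite{Lam}, and its consistency results were carried over to Besov priors in \cite{ABDH}. For linear problems with Gaussian priors, convergence rates are given in \cite{KVZ}. For nonlinear problems, Nickl, van de Geer and Wang \cite{NGW} obtain rates for truths in $E$, with a penalty that corresponds to shrinking the prior as the noise decreases. The same rescaling is used in proofs of posterior contraction such as \cite{NT}. Our results show that, for MAP estimators, it cannot in general be dropped. Truths outside $E$ are treated by Hofmann and Math\'e \cite{HM}, for deterministic noise and under two-sided bounds on the forward map in the Hilbert scale of the penalty. A directional blur does not satisfy those bounds.

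The missing logarithm in the calculation above is the phenomenon of Neyman and Scott \cite{NS}. Its closest relatives are the failure of joint MAP estimation in blind deconvolution \cite{LWDF} and the inconsistency of hyperparameter estimates in noncentred hierarchical models \cite{DHS}. In both, different values of the unknowns produce the same noise-free data. Here the operator is known, there are no hyperparameters, and the forward map is injective. Unlike the examples of Diaconis and Freedman \cite{DF}, the inconsistency is not confined to a null set of the prior. The proofs borrow two ideas: paralinearisation \cite{Bony}, and the generation of envelopes by fine laminates in the calculus of variations \cite{Mul}.

\section{Set-up}\label{s:setup}

Let $\TT=\R/2\pi\Z$. All tori carry normalised Lebesgue measure, and $\|\cdot\|$ and $\la\cdot,\cdot\ra$ refer to $L^2$. We write $f_{j\ell}$ for the coefficient of $\e^{i(jx_1+\ell x_2)}$ in $f$, and call $(f_{j\ell})_{j\in\Z}$ the $\ell$th \emph{row} of $f$. The projection onto a set $\cA\subset\Z^2$ of frequencies is $P_\cA$, and $D$ is the Fourier multiplier $|j|$.

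\begin{assumption}\label{a:main}
The following hold throughout.
\begin{itemize}
\item[(i)] The prior is $\mu_0=\mathcal N(0,(1-\Delta)^{-\alpha})$ on $X=C(\TT^2)$, with $\alpha\ge2$. Thus $\|u\|_E^2=\sum(1+j^2+\ell^2)^\alpha|u_{j\ell}|^2$.
\item[(ii)] The link $\phi\in C^\infty(\R)$ satisfies $\phi'>0$ and $|\phi^{(i)}|\le C_i\phi'$ for all $i\ge2$.
\item[(iii)] The blur is $(Kv)_{j\ell}=b(\ell)v_{j\ell}$, where $b$ is even and $0<b(\ell)\le C(1+|\ell|)^{-\kappa}$ for some $\kappa>1$.
\end{itemize}
\end{assumption}

Condition (ii) covers the exponential, logistic and softplus links. The Gaussian blur $b(\ell)=\e^{-t\ell^2}$ satisfies (iii) for every $\kappa$. The forward map $\cG(u)=K\phi(u)$, from $X$ to $L^2$, is injective and Lipschitz on bounded sets.

Let $\Pi_n$ project onto $|j|,|\ell|\le n$, let $\eta$ be real white noise, and put $\eta_n=\Pi_n\eta$. The data are
\begin{equation}\label{e:data}
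 y_n=\Pi_n\cG(\utr)+\frac1n\eta_n .
\end{equation}
Equivalently, we observe $(2n+1)^2$ pixel values of $\Pi_n\cG(\utr)$ with independent errors of variance $(2+1/n)^2$. So $n\to\infty$ is both a small noise and a large sample limit.

For a locally Lipschitz potential that is bounded below, MAP estimators exist and are exactly the minimisers of the Onsager-Machlup functional; see \cite[Theorem~3.5 and Corollary~3.10]{DLSV} and \cite{Lam}. Here that functional is
\[
 I_n(u)=\frac12\|u\|_E^2+\frac{n^2}2\|y_n-\Pi_n\cG(u)\|^2 .
\]
Let $u_n$ be any measurable choice of minimiser, and put $v_n=\phi(u_n)$ and $\vtr=\phi(\utr)$. For a symmetric set $\cA$ of frequencies let
\[
 \Phi_\cA(v)=\frac{n^2}2\|P_\cA\Pi_nK(v-\vtr)\|^2-n\la P_\cA\eta_n,K(v-\vtr)\ra .
\]
This is additive in $\cA$, and $u_n$ minimises
\[
 J_n(u)=I_n(u)-\tfrac12\|\eta_n\|^2=\tfrac12\|u\|_E^2+\Phi_{\Z^2}(\phi(u)).
\]

Unless stated otherwise, probabilities refer to the noise, with $\utr$ fixed. ``With high probability'' means with probability tending to one. Random functions $f_n$ tend to zero \emph{in measure} if $\bbE\int\min(|f_n|,1)\,\ud x\to0$. Constants in $\lesssim$ may depend on $\alpha,\kappa,b,\phi$ and $\utr$.

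We use the following standard facts. The Moser estimates \cite[Chapter~13]{Tay} state that
\begin{equation}\label{e:moser}
 \|fh\|_E\lesssim\|f\|_\infty\|h\|_E+\|f\|_E\|h\|_\infty,\qquad
 \|H(f)\|_E\le C(1+\|f\|_E).
\end{equation}
In the second, $f$ may be vector valued, and takes values in a fixed compact set near which $H$ is smooth. A $C$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Ct$ with probability at most $\e^{-t^2/2}$ \cite{Bog}. A centred Gaussian trigonometric polynomial of degree $d$, with pointwise variance at most $a^2$, has expected supremum $\lesssim a\sqrt{\log(2+d)}$. Finally, $\mu_0(C^\beta)=1$ for all $\beta<\alpha-1$.

\begin{definition}\label{d:reg}
A truth $\utr$ is \emph{regular} if $\utr\in C^{1/2}$ and
\begin{equation}\label{e:reg}
 \sup_{\ell}\sum_{|j|\ge\lambda}|\vtr_{j\ell}|^2\le C\lambda^{1-2\alpha}\quad\mbox{for all }\lambda\ge1 .
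\end{equation}
\end{definition}

Summing over dyadic blocks, \eqref{e:reg} gives
\begin{equation}\label{e:reg2}
 \sum_{|j|\le\lambda}|j|^{2\alpha}|\vtr_{j\ell}|^2\lesssim\lambda,\qquad
 \sum_{|j|>\lambda}|\vtr_{j\ell}|\lesssim\lambda^{1-\alpha}.
\end{equation}

\begin{lemma}\label{l:reg}
Every element of $E$, and $\mu_0$-almost every element of $X$, is regular.
\end{lemma}

\begin{proof}
The first claim follows from $E\subset C^{1/2}$ and $\phi(E)\subset E$. Now let $u\sim\mu_0$, let $\lambda$ be large and dyadic, and put $\omega=\lambda^{7/8}$. Split $u=u^-+u^+$ into the parts with $|j|\le\omega$ and $|j|>\omega$. Almost surely $\|u^+\|_\infty=O(\omega^{-\beta})$ for every $\beta<\alpha-1$, so $\|u^+\|_\infty^2=O(\lambda^{1/2-\alpha})$. With $a=\phi'(u^-)$ we obtain
\[
 \phi(u)=\phi(u^-)+au^++O(\lambda^{1/2-\alpha}).
\]
By Bernstein's inequality the $i$th derivatives of $\phi(u^-)$ and $a$ in $x_1$ are $O(\omega^i)$. Both functions are therefore uniformly within $O(\lambda^{-\alpha})$ of functions with frequencies $|j|<\lambda/2$. Hence, on the frequencies $|j|\ge\lambda$, the function $\phi(u)$ agrees with $aw$ up to an $L^2$ error $O(\lambda^{1/2-\alpha})$, where $w$ is the part of $u$ with $|j|\ge\lambda/2$.

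The field $w$ is independent of $a$. Given $a$, Parseval's identity in $x_2$ bounds the variance of $\int aw\,\e^{-i\ell x_2}\ud x_2$ by $\|a\|_\infty^2\sum_{|j|\ge\lambda/2}|j|^{-2\alpha}$. The $L^2(\ud x_1)$ norm of this function is $\|a\|_\infty(\lambda/2)^{-\alpha}$-Lipschitz in $w$ for the norm of $E$. So it exceeds $C\|a\|_\infty\lambda^{1/2-\alpha}$ with probability at most $\e^{-\lambda}$. The Borel-Cantelli lemma gives \eqref{e:reg} for $|\ell|\le\lambda^{2\alpha}$. For larger $|\ell|$ the whole row has norm $O(|\ell|^{-1/2})=O(\lambda^{-\alpha})$, because $\phi(u)\in C^{1/2}$.
\end{proof}

From now on $\utr$ is regular. The problem has two scales and one critical exponent:
\[
 k=n^{1/\alpha},\qquad L=n^{1/(\alpha+\kappa)},\qquad\kappa^*=\alpha(2\alpha-1).
\]
The data resolve frequencies up to about $k$ in $x_1$. An oscillation in $x_2$ of unit amplitude and frequency $L$ costs $O(L^{2\alpha})$ in the penalty, and $O(n^2L^{-2\kappa})=O(L^{2\alpha})$ in the misfit. The ratio $L^{2\alpha}/k$ is a negative power of $n$ if $\kappa>\kappa^*$, and a positive power if $\kappa<\kappa^*$.

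\section{MAP estimators and the concave envelope}\label{s:MAP}

Let $\Omega=\phi(\R)$, $\psi=\phi^{-1}$ and $s=(\phi'\circ\psi)^2=1/\psi'^2$. For $v\in\Omega$, let $S(v)$ be the supremum of $\int s\,\ud\nu$ over finitely supported probability measures $\nu$ on $\Omega$ with mean $v$. Either $S\equiv\infty$, or $S$ is the least concave majorant of $s$. In the latter case $S$ is $C^1$, since it is differentiable where it touches $s$ and locally affine elsewhere.

\begin{theorem}\label{t:main}
Let $\kappa>\kappa^*$ and let $\utr$ be regular.
\begin{itemize}
\item[i)] If $S\equiv\infty$, then $\|\phi'(u_n)\|\to\infty$ in probability.
\item[ii)] If $S$ is finite, let
\[
 d_n=S(\vtr)+S'(\vtr)(v_n-\vtr)-s(v_n)\ \ge0 .
\]
Fix $M$, and let $\chi_n$ be the indicator of the event $\|\phi'(u_n)\|_\infty\le M$. Then $\chi_nd_n\to0$ in measure, and each Fourier coefficient of $\chi_n(v_n-\vtr)$ tends to zero in probability. If $\phi'$ is bounded, these statements hold without $\chi_n$.
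\end{itemize}
\end{theorem}

The proof comes at the end of the section and is followed by a corollary on inconsistency. We first establish four estimates that hold for every $\kappa>1$. We then compare $\min J_n$, from above and below, with the value of a quadratic problem.

\subsection{Estimates for the Onsager-Machlup Functional}

We have $n=L^{\alpha+\kappa}$, and both $\alpha(1+\kappa)$ and $\alpha(\alpha+\kappa/2)$ exceed $\alpha+\kappa$. We can therefore fix $\delta\in(0,\frac13]$ such that
\begin{equation}\label{e:delta}
 n\le R^{1+\kappa-(2\kappa+3)\delta}\quad\mbox{and}\quad n\le R^{\alpha+\kappa/2-2\delta}
\end{equation}
for all $R\ge R_0:=\max(k^{1/2},L^{\alpha(1-\delta)})$. Put $\eps=\delta/(4\alpha+4)$. In this subsection $M\ge1$ is fixed, and constants may depend on it.

\begin{lemma}\label{l:lin}
Let $R\ge1$, $\|u\|_E\le MR$ and $\lambda\ge R^{1+\delta}$. Let $f$ be a complex trigonometric polynomial whose frequencies satisfy $|j|\ge\lambda$, and let $\Theta$ be either $\|\phi'(u)\|\,\|f\|_\infty$ or $\|\phi'(u)\|_\infty\|f\|$. Then
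\[
 |\la f,\phi(u)\ra|\le\|u\|_E\,\|\phi'(u)D^{-\alpha}f\|+CR\lambda^{-\alpha-\eps}\Theta .
\]
Moreover, $\phi'(u)$ changes by a bounded factor when $x_1$ changes by at most $2\pi\lambda^{\eps-1}$.
\end{lemma}

\begin{proof}
Put $\omega=\lambda^{1-\eps}$. Since $R\le\lambda^{1-\delta/2}$, we have $R/\omega\le\lambda^{-(2\alpha+1)\eps}$. Split $u=u^-+u^+$ at $|j|=\omega$. The Cauchy-Schwarz inequality and $\alpha\ge2$ give, for $i\ge1$,
\[
 \|u^+\|\lesssim R\omega^{-\alpha},\quad \|u^+\|_\infty\lesssim R/\omega,\quad
 \|\partial_1^iu^-\|_\infty\lesssim R\omega^{i-1}\sqrt{\log2\omega}\lesssim\omega^i .
\]
The last assertion of the lemma follows, because $\log\phi'$ is Lipschitz. With $a=\phi'(u^-)$, Assumption~\ref{a:main}(ii) also gives the pointwise estimates
\begin{gather}
 a=\phi'(u)\bigl(1+O(R/\omega)\bigr),\qquad
 |\partial_1^i\phi(u^-)|+|\partial_1^ia|\le C_i\,\omega^i\phi'(u),\label{e:slow}\\
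 \phi(u)=\phi(u^-)+au^++O\bigl(\phi'(u)|u^+|^2\bigr).\notag
\end{gather}
Paired with $f$, the remainder contributes $\lesssim\Theta(R/\omega)R\omega^{-\alpha}\le\Theta R\lambda^{-\alpha-\eps}$. The term $\phi(u^-)$ contributes $O(\Theta\lambda^{-i\eps})$ for every $i$.

For the remaining term, take a smooth even $\chi\colon\R\to[0,1]$ that vanishes on $[-\frac14,\frac14]$ and equals one outside $(-\frac12,\frac12)$. Let $H$ be the multiplier $|j|^{-\alpha}\chi(j/\lambda)$. Then
\[
 \la af,u^+\ra=\la H(af),D^\alpha u^+\ra+\la(1-\chi(D/\lambda))(af),u^+\ra .
\]
The last term is unchanged if we subtract from $a$ a function with frequencies $|j|<\lambda/2$. By \eqref{e:slow} and Jackson's approximation theorem, it is $O(R\Theta\lambda^{-i\eps})$ for every $i$. The operator $H$ is convolution in $x_1$ with a kernel $h$, and by scaling $\int|h|\lesssim\lambda^{-\alpha}$ and $\int|t\,h(t)|\,\ud t\lesssim\lambda^{-\alpha-1}$. Therefore
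\[
 \|H(af)-aHf\|\lesssim\lambda^{-\alpha-1}\omega\,\Theta,\qquad
 \|(a-\phi'(u))Hf\|\lesssim(R/\omega)\lambda^{-\alpha}\Theta .
\]
Since $Hf=D^{-\alpha}f$ and $\|D^\alpha u^+\|\le\|u\|_E$, the result follows.
\end{proof}

The next lemma bounds the correlation of $\phi(u)$ with high frequency noise, uniformly over
\[
 \cU(R,M)=\{u\in E:\ \|u\|_E\le MR,\ \|\phi'(u)\|\le M\}.
\]

\begin{lemma}\label{l:noise}
Let $R\ge R_0$. Let $\lambda_\ell=\lambda_{-\ell}\ge R^{1+\delta}$, with equality for $|\ell|>R^{1-2\delta}$, and let $\cH=\{(j,\ell):|j|>\lambda_\ell\mbox{ or }|\ell|>R^{1-2\delta}\}$. Then
\[
 \bbE\sup_{u\in\cU(R,M)}n\bigl|\la P_\cH\eta_n,K(\phi(u)-\vtr)\ra\bigr|
 \lesssim nR\sum_\ell b(\ell)\lambda_\ell^{1/2-\alpha}+R^{2-\delta}.
\]
\end{lemma}

\begin{proof}
Let $f$ be the part of row $\ell$ of $\eta_n$ with $\lambda<|j|\le2\lambda$, where $\lambda\ge\lambda_\ell$. Then $|D^{-\alpha}f|$ depends only on $x_1$. Cut $\TT$ into $\lceil\omega\rceil$ equal intervals, where $\omega=\lambda^{1-\eps}$. The root mean square of $D^{-\alpha}f$ over one interval has expectation $\lesssim\lambda^{1/2-\alpha}$, and is $C\omega^{1/2}\lambda^{-\alpha}$-Lipschitz in $\eta_n$. By Gaussian concentration, its maximum $Y$ over the intervals satisfies $\bbE Y\lesssim\lambda^{1/2-\alpha}$. The last assertion of Lemma~\ref{l:lin} gives $\|\phi'(u)D^{-\alpha}f\|\lesssim Y$ on $\cU(R,M)$. Also $\bbE\|f\|_\infty\lesssim\sqrt{\lambda\log2\lambda}$, so Lemma~\ref{l:lin} yields
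\[
 \bbE\sup_u|\la f,\phi(u)\ra|\lesssim R\lambda^{1/2-\alpha}.
\]
Summing over $\lambda=2^i\lambda_\ell$ and over $\ell$ accounts for the frequencies $|j|>\lambda_\ell$.

The rest of $\cH$ is $\cH'=\{|j|\le R^{1+\delta},\ |\ell|>R^{1-2\delta}\}$. Integration by parts in $x_2$ gives
\[
 |\la KP_{\cH'}\eta_n,\phi(u)\ra|\le M^2R\,\|\partial_2^{-1}KP_{\cH'}\eta_n\|_\infty .
\]
On splitting $\ell$ into dyadic blocks, the last norm has expectation
\[
 \lesssim R^{(1+\delta)/2-(1-2\delta)(\kappa+1/2)}\log2R\lesssim R^{-\kappa+(2\kappa+2)\delta}.
\]
By \eqref{e:delta}, $\cH'$ contributes $\lesssim R^{2-\delta}$.

Finally, $n\la P_\cH\eta_n,K\vtr\ra$ is a centred Gaussian variable. By \eqref{e:reg} its standard deviation is $\lesssim n\sum b(\ell)\lambda_\ell^{1/2-\alpha}+nR^{-(1-2\delta)\kappa}$, which obeys the same bound.
\end{proof}

\begin{lemma}\label{l:coer}
There are random variables $Z_n=O_\bbP(R_0^2)$ such that every $u\in E$ with $\|\phi'(u)\|\le M$ satisfies
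\[
 J_n(u)\ge\frac14\|u\|_E^2+\frac{n^2}4\|\Pi_nK(\phi(u)-\vtr)\|^2-Z_n .
\]
\end{lemma}

\begin{proof}
For $R\ge R_0$ put $T=R/\sqrt k$ and $\lambda_\ell=\max\{R^2/\max(T,|\ell|)^2,\,R^{1+\delta}\}$. Define $\cH$ as in Lemma~\ref{l:noise}. Its complement $\cL$ has $\lesssim R\sqrt k+R^{2-\delta}$ elements. Using $\kappa>1$ and then \eqref{e:delta},
\[
 nR\sum_\ell b(\ell)\lambda_\ell^{1/2-\alpha}
 \lesssim nR^{2-2\alpha}\bigl(T^{2\alpha-1}+R^{\alpha-\kappa/2}\log2R\bigr)
 \lesssim R\sqrt k+R^{2-\delta}.
\]
Let $W_R$ be the sum of $\|P_\cL\eta_n\|^2$ and the supremum in Lemma~\ref{l:noise}, so that $\bbE W_R\lesssim R\sqrt k+R^{2-\delta}$. Young's inequality on $\cL$ gives, for $u\in\cU(R,M)$,
\[
 J_n(u)\ge\frac12\|u\|_E^2+\frac{n^2}4\|\Pi_nK(\phi(u)-\vtr)\|^2-W_R .
\]
Let $a\ge1$. By Markov's inequality, outside an event of probability $O(a^{-\delta})$ we have $W_R\le R^2/16$ for all $R=2^iaR_0$, $i\ge0$. Given $u$, take the least such $R$ with $R\ge\|u\|_E$. Then $R^2\le4\|u\|_E^2+a^2R_0^2$, and the claim follows.
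\end{proof}

\begin{lemma}\label{l:approx}
Let $N=\max(k,L^{2\alpha})$, $1\le T\le L$ and $\lambda_\ell=N/\max(T,|\ell|)^2$. There is a deterministic real trigonometric polynomial $w$ with the following properties, uniformly in $T$.
\begin{itemize}
\item[i)] $\|w-\vtr\|_\infty\to0$ and $\|w\|_E^2\lesssim N/T$.
\item[ii)] For $|\ell|\le L$ we have $w_{j\ell}=\vtr_{j\ell}1_{|j|\le\lambda_\ell}$, and row $\ell$ contributes
\[
 \lesssim N(k/N)^{2\alpha}(1+|\ell|)^{-2\kappa}\max(T,|\ell|)^{4\alpha-2}
\]
to $n^2\|K(w-\vtr)\|^2$. The other rows together contribute $\lesssim N/T$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiply row $\ell$ of $\vtr$ by the trapezoid that equals one for $|\ell|\le L$ and vanishes for $|\ell|\ge2L$. These de la Vall\'ee Poussin means converge uniformly to $\vtr$. Obtain $w$ by deleting the frequencies $|j|>\lambda_\ell$. By \eqref{e:reg2}, the deleted terms have supremum $\lesssim\sum_{|\ell|\le2L}\lambda_\ell^{-1}\lesssim L^3/N\to0$.

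Since $\vtr\in C^{1/2}$, its rows $|\ell|>\Lambda$ have total squared norm $\lesssim1/\Lambda$. Together with \eqref{e:reg2} this gives $\|w\|_E^2\lesssim\sum_\ell\lambda_\ell+L^{2\alpha-1}\lesssim N/T$. It also bounds the contribution of the rows $|\ell|>L$ by $Cn^2L^{-2\kappa-1}\lesssim N/T$. The bound for a single row is \eqref{e:reg} with $n^2=k^{2\alpha}$.
\end{proof}

For large $n$ the function $w$ takes values in a fixed compact subset of $\Omega$. Using $\psi(w)$ as a competitor, \eqref{e:moser} gives
\begin{equation}\label{e:crude}
 \min J_n\le CN/T+n^2\|K(w-\vtr)\|^2+O_\bbP(1).
\end{equation}

\subsection{Reduction to a Quadratic Problem}

For the rest of this section $\kappa>\kappa^*$. Then $\kappa>3\alpha$, $L^{2\alpha}=o(k)$ and $N=R_0^2=k$. Fix $T\ge2$, let $n$ be large, and consider the band
\[
 \cB=\{(j,\ell):\ |\ell|\le T,\ k/T^2<|j|\le Tk\}.
\]
Constants in $\lesssim$ are independent of $T$, but the $n$ beyond which an estimate holds may depend on $T$. Let $V$ be the space of real functions with frequencies in $\cB$, and put
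\[
 B=nKD^{-\alpha}P_\cB,\qquad\zeta^\dagger=nP_\cB K\vtr,\qquad\zeta=\zeta^\dagger+P_\cB\eta .
\]
Then $\|B\|\le C_T$ and $\bbE\|\zeta\|^2\le C_Tk$. Also $\|\zeta\|^2\le C_Tk$ with high probability, and
\begin{equation}\label{e:band}
 \Phi_\cB(v)=\tfrac12\|\zeta-nP_\cB Kv\|^2-\tfrac12\|P_\cB\eta\|^2 .
\end{equation}

For a continuous $\sigma>0$ on $\TT^2$, which plays the part of the squared gain, define
\[
 Q(\sigma)=\max_{q\in V}\Bigl(\la q,\zeta\ra-\frac12\|q\|^2-\frac12\int\sigma\,(Bq)^2\Bigr)-\frac12\|P_\cB\eta\|^2 .
\]
The function $Q$ is nonincreasing in $\sigma$. With $A=B\sigma B$ acting on $V$, the maximiser is $q=(1+A)^{-1}\zeta$. We put $g=Bq$, so that
\begin{equation}\label{e:Q}
 Q(\sigma)=\frac12\|q\|^2+\frac12\int\sigma g^2-\frac12\|P_\cB\eta\|^2 .
\end{equation}

\begin{lemma}\label{l:g}
With high probability,
\begin{equation}\label{e:g}
 \|g\|^2\lesssim k,\qquad\|P_{\{|j|\le2k/T^2\}}\,g\|^2\lesssim k/T .
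\end{equation}
For large $n$ and every $x$, the variable $g(x)$ is Gaussian with variance $\gtrsim k$. The constants depend on $\sigma$ only through its positive lower and upper bounds.
\end{lemma}

\begin{proof}
Let $\Gamma=B(1+A)^{-1}$. We have $(\min\sigma)B^2\le A\le(\max\sigma)B^2$. The operator $A(1+A)^{-2}$ is bounded by both $(1+A)^{-1}$ and $1-(1+A)^{-1}$. Since inversion reverses the order of positive operators,
\begin{equation}\label{e:Gamma}
 \|\Gamma\xi\|^2\lesssim\min\bigl\{\la\xi,(1+B^2)^{-1}\xi\ra,\ \la\xi,B^2(1+B^2)^{-1}\xi\ra\bigr\},\qquad\xi\in V.
\end{equation}
For $\xi=\zeta^\dagger$ we use the first bound. By \eqref{e:reg} and \eqref{e:reg2},
\begin{equation}\label{e:signal}
 \la\zeta^\dagger,(1+B^2)^{-1}\zeta^\dagger\ra
 \le\sum_{j,\ell}\min\bigl(n^2b(\ell)^2,|j|^{2\alpha}\bigr)|\vtr_{j\ell}|^2
 \lesssim\sum_\ell(nb(\ell))^{1/\alpha}\lesssim k .
\end{equation}
For $\xi=P_\cB\eta$ we use the second, whose mean and variance are both $\lesssim\sum_\ell(nb(\ell))^{1/\alpha}\lesssim k$. This proves the first estimate.

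Let $\chi$ be the piecewise linear multiplier in $j$ that equals one for $|j|\le2k/T^2$ and vanishes for $|j|\ge3k/T^2$. Its Lipschitz constant tends to zero. Approximating $\sigma$ uniformly by trigonometric polynomials shows that $\|\chi\sigma-\sigma\chi\|\to0$ on $L^2$. Hence $\chi g=\Gamma\chi\zeta+o(\|\zeta\|)$. By \eqref{e:Gamma} and \eqref{e:reg2} we have $\|\Gamma\chi\zeta^\dagger\|^2\lesssim k/T$. Also $\|\Gamma\chi P_\cB\eta\|^2\lesssim\|\chi P_\cB\eta\|^2\lesssim k/T$ with high probability. This proves the second estimate.

The variance of $g(x)$ is $\|(1+A)^{-1}B\delta_x\|^2$, with $\delta_x$ the Dirac mass. It is therefore at least $(Bf)(x)^2/\|(1+A)f\|^2$ for any nonzero $f\in V$. Take $f(x')=\sum_{k<|j|\le2k}\e^{ij(x_1'-x_1)}$. Then $(Bf)(x)\gtrsim k$ and $\|f\|+\|\sigma Bf\|\lesssim\sqrt k$. By the same approximation of $\sigma$, the part of $\sigma Bf$ with $|j|<k/2$ has norm $o(\sqrt k)$, uniformly in $x$. On $|j|\ge k/2$ the multiplier $B$ is bounded independently of $T$. So $\|(1+A)f\|\lesssim\sqrt k$, as required.
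\end{proof}

\begin{lemma}\label{l:lower}
Given $\sigma$ and $M$, there is a random variable $Z\ge0$, with $\bbE Z\le C_Mk/T$ for large $n$, such that
\[
 J_n(u)\ge Q(\sigma)+\frac12\int\bigl(\sigma-\phi'(u)^2\bigr)g^2-Z
\]
whenever $\|u\|_E\le M\sqrt k$ and $\|\phi'(u)\|_\infty\le M$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:noise} with $R=\sqrt k$, taking $\lambda_\ell=Tk$ for $|\ell|\le T$ and $\lambda_\ell=\max(k/\ell^2,R^{1+\delta})$ otherwise. Its bound is at most a constant times
\[
 kT^{1/2-\alpha}+k\sum_{|\ell|>T}|\ell|^{2\alpha-1-\kappa}+o(k)\lesssim k/T .
\]
The set $\cL=\Z^2\setminus(\cH\cup\cB)$ has $\lesssim k/T$ elements, and $\Phi_\cL\ge-\frac12\|P_\cL\eta_n\|^2$. Thus $\Phi_{\cH\cup\cL}(\phi(u))$ can be absorbed into $Z$.

In the band, \eqref{e:band} gives
\[
 \Phi_\cB(\phi(u))\ge\la q,\zeta\ra-\la nKq,\phi(u)\ra-\tfrac12\|q\|^2-\tfrac12\|P_\cB\eta\|^2 .
\]
Now use Lemma~\ref{l:lin} with $f=nKq$ and $\lambda=k/T^2$. Since $D^{-\alpha}f=g$ and $\|q\|\le\|\zeta\|$,
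\[
 \la nKq,\phi(u)\ra\le\frac12\|u\|_E^2+\frac12\int\phi'(u)^2g^2+C_{M,T}\,k^{1/2-\eps}\|\zeta\| .
\]
The last term has expectation $o(k)$. Adding the estimates gives the claim.
\end{proof}

For the upper bound we construct stripes. A bar denotes the average over an auxiliary variable $\theta\in\TT$. A \emph{profile} is a real trigonometric polynomial $F(x,\theta)$ such that $\overline F=0$ and $\vtr+F$ takes values in $\Omega$. Its squared gain is
\[
 \sigma_F=\overline{s(\vtr+F)}\le S(\vtr).
\]

\begin{lemma}\label{l:profile}
If $\sigma_0$ is continuous and $\sigma_0<S(\vtr)$ everywhere, then $\sigma_F>\sigma_0$ for some profile $F$.
\end{lemma}

\begin{proof}
By the definition of $S$, for each $x$ there is a step function $F_x(\theta)$ of mean zero with $\vtr(x)+F_x\in\Omega$ and $\overline{s(\vtr(x)+F_x)}>\sigma_0(x)$. The same $F_x$ has these properties near $x$. Take a finite partition of unity $(p_i)$ subordinate to such neighbourhoods. At each $x$, cut $\TT$ into consecutive arcs of measure $p_i(x)$, and put a rescaled copy of the $i$th step function on the $i$th arc.

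The resulting $F$ is continuous from $\TT^2$ to $L^1(\ud\theta)$, has mean zero and satisfies the strict inequality. Moreover $\vtr+F$ lies in a compact subinterval of $\Omega$. A slight mollification in $\theta$ preserves these properties and makes $F$ jointly continuous. Finally, approximate it uniformly by a trigonometric polynomial with $\theta$-mean zero.
\end{proof}

\begin{lemma}\label{l:upper}
For every profile $F$ there is a constant $C_F$, independent of $T$, such that with high probability
\[
 \min J_n\le Q(\sigma_F)+C_F\,k/\sqrt T .
\]
\end{lemma}

\begin{proof}
Let $A,q,g$ correspond to $\sigma=\sigma_F$, and allow constants to depend on $F$. We work on the event that \eqref{e:g} holds and $\|\zeta\|^2\le C_Tk$. Put $r=D^{-\alpha}g$. Since $\cB$ has at most $C_Tk$ elements, $\|r\|_\infty\le C_Tk^{1-\alpha}\to0$.

Let $m=\lceil2L\rceil$ and write $h^m(x)=h(x,mx_2)$. For each fixed smooth $h$ we have $\|h^m\|_E=O(L^\alpha)=o(\sqrt k)$, and
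\begin{equation}\label{e:twoscale}
 \|h^mr\|_E^2=\int\overline{h^2}\,g^2+o(k).
\end{equation}
To see this, first let $h$ be a trigonometric polynomial. Multiplication by $h^m$ shifts $j$ by $O(1)$ and $\ell$ by $O(L)=o(k)$, so $\|h^mr\|_E=\|h^mg\|+o(\sqrt k)$. As $g^2$ has degree at most $2T$ in $x_2$, we have $\|h^mg\|^2=\int\overline{h^2}g^2$ for large $m$. The general case follows by uniform approximation and the product estimate in \eqref{e:moser}.

Let $\beta>0$ be small. Choose real trigonometric polynomials $p(x)$ and $\tau(x,\theta)$ with $|p-\vtr|\le\beta$ and $|\tau-s(\vtr+F)|\le\beta$. With $w$ from Lemma~\ref{l:approx}, our competitor is $\psi(v)$, where
\[
 v=w+F^m+\tau^mr-\rho,\qquad\rho=P_{\{|j|\le k/T^2\}}(\overline\tau r).
\]
Only the frequencies $k/T^2<|j|\le2k/T^2$ of $r$ contribute to $\rho$. Hence $\|\rho\|_E^2\lesssim k/T$ by \eqref{e:g}. Also $\|\rho\|_\infty\to0$, for the same reason as for $r$.

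1) \emph{The penalty.} Put $v_*=p+F^m$ and $z=v-v_*=(w-p-\rho)+\tau^mr$. For large $n$,
\[
 \|z\|_\infty\le2\beta,\qquad\|z\|_E\lesssim\sqrt k,\qquad\|w-p-\rho\|_E\lesssim\sqrt{k/T}.
\]
In particular $v$ and $v_*$ lie in a compact subinterval of $\Omega$ that does not depend on $\beta$ or $T$. Taylor's formula gives $\psi(v)=\psi(v_*)+\psi'(v_*)z+H(v_*,z)z^2$ with $H$ smooth. By \eqref{e:moser},
\[
 \|\psi(v)-\psi'(v_*)\tau^mr\|_E\lesssim(T^{-1/2}+\beta)\sqrt k+o(\sqrt k).
\]
Apply \eqref{e:twoscale} to $h=\psi'(p+F)\tau$. Since $\psi'^2=1/s$, we have $h^2=s(\vtr+F)+O(\beta)$. Therefore
\[
 \|\psi(v)\|_E^2\le\int\sigma_F\,g^2+C(T^{-1/2}+\beta)k+o(k).
\]

2) \emph{The misfit in the band.} The functions $F^m$ and $(\tau^m-\overline\tau)r$ contain only rows $|\ell|>L$, while $w$ and $\rho$ have no frequencies in $\cB$. Also $D^\alpha(\overline\tau r)=\overline\tau g+o(\sqrt k)$ in $L^2$, and $|\overline\tau-\sigma_F|\le\beta$. So $nP_\cB Kv=BD^\alpha(\overline\tau r)$ is within $C_T\beta\sqrt k+o(\sqrt k)$ of $Aq=\zeta-q$. By \eqref{e:band},
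\[
 \Phi_\cB(v)\le\tfrac12\|q\|^2-\tfrac12\|P_\cB\eta\|^2+C_T\beta k+o(k).
\]

3) \emph{The misfit outside the band.} We claim that $n^2\|P_{\cB^c}K(v-\vtr)\|^2\lesssim k/T$. Write
\[
 v-\vtr=(w-\vtr)+\bigl(F^m+(\tau^m-\overline\tau)r\bigr)+(\overline\tau r-\rho).
\]
For the first term, Lemma~\ref{l:approx} bounds the rows $|\ell|>T$ by $Ck/T$. In the rows $|\ell|\le T$ only $|j|>Tk$ remains, which contributes $\lesssim kT^{1-2\alpha}$ by \eqref{e:reg}. The second term is bounded and lies in rows $|\ell|>L$, so it contributes $O(L^{2\alpha})=o(k)$. The third has frequencies $|j|>k/T^2$. On those outside $\cB$ we have $nb(\ell)|j|^{-\alpha}\lesssim T^{2\alpha-\kappa}+T^{-\alpha}\lesssim T^{-2}$, and $\|D^\alpha(\overline\tau r)\|^2\lesssim k$. This proves the claim.

Both $v$ and the event on which we are working depend on the noise only through $P_\cB\eta$, which is independent of $P_{\cB^c}\eta_n$. Hence $\Phi_{\cB^c}(v)\le Ck/T+O_\bbP(\sqrt k)$.

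Now add the three estimates, use \eqref{e:Q}, and choose $\beta$ small in terms of $T$.
\end{proof}

\subsection{Limits of MAP Estimators}

\begin{proof}(\emph{of Theorem~\ref{t:main}})
i) Let $a\ge1$. By Lemma~\ref{l:profile} there is a profile with $\sigma_F>a$, and then
\[
 Q(\sigma_F)\le Q(a)=\tfrac12\la\zeta,(1+aB^2)^{-1}\zeta\ra-\tfrac12\|P_\cB\eta\|^2 .
\]
Expand $\zeta=\zeta^\dagger+P_\cB\eta$. By \eqref{e:signal} the term quadratic in $\zeta^\dagger$ is at most $Ck$, and the cross term is $O_\bbP(\sqrt k)$. The rest is
\[
 -\tfrac12\la P_\cB\eta,\,aB^2(1+aB^2)^{-1}P_\cB\eta\ra .
\]
We have $aB^2\ge1$ on the frequencies with $\ell=0$ and $k<|j|\le(ab(0)^2)^{1/(2\alpha)}k$, and these belong to $\cB$ when $T$ is large. Take also $T\ge C_F^2$. Lemma~\ref{l:upper} and the law of large numbers then give, with high probability,
\[
 \min J_n\le(C-c\,a^{1/(2\alpha)})k,
\]
where $C$ and $c>0$ do not depend on $a$. So $J_n(u_n)/k\to-\infty$ in probability. On the other hand, Lemma~\ref{l:coer} gives $J_n\ge-O_\bbP(k)$ on $\{\|\phi'(u)\|\le M\}$. Thus $\bbP(\|\phi'(u_n)\|\le M)\to0$ for every $M$.

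ii) All statements in this part are made on the event $\chi_n=1$. Put $e=v_n-\vtr$. Taking $T=1$ in Lemma~\ref{l:approx} and \eqref{e:crude} gives $\min J_n\le O_\bbP(k)$. By Lemma~\ref{l:coer},
\begin{equation}\label{e:apriori}
 \|u_n\|_E+n\|\Pi_nKe\|=O_\bbP(\sqrt k).
\end{equation}
Fix $\ell$ and split row $\ell$ at $|j|=n$. Using $\|\partial_1v_n\|\le M\|u_n\|_E$ and \eqref{e:reg2}, we find
\begin{equation}\label{e:rows}
 \sum_j|e_{j\ell}|\lesssim\frac{\sqrt n}{b(\ell)}\|\Pi_nKe\|+\frac{\|\partial_1v_n\|}{\sqrt n}+n^{1-\alpha}
 =O_\bbP(\sqrt{k/n})=o_\bbP(1).
\end{equation}
This proves the statement about Fourier coefficients.

Next we show that, for fixed $T$ and $\sigma$,
\begin{equation}\label{e:weak}
 \int S'(\vtr)\,e\,g^2=o_\bbP(k).
\end{equation}
If $\Omega=\R$, the positive concave function $S$ is constant and there is nothing to prove. Otherwise $e$ is bounded on one side, so \eqref{e:rows} with $\ell=0$ gives $\sup_{x_1}\int|e|\,\ud x_2=O_\bbP(1)$. As $g$ has degree at most $T$ in $x_2$, we have $g^2\le C_T\int g^2\ud x_2$. Replacing $S'(\vtr)$ by a trigonometric polynomial $h$ therefore changes the integral by at most $\|S'(\vtr)-h\|_\infty O_\bbP(k)$. The integral $\int heg^2$ involves only finitely many rows of $e$, and these tend to zero uniformly by \eqref{e:rows}. Since $S'(\vtr)$ is continuous, \eqref{e:weak} follows.

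Now let $a>0$. By \eqref{e:apriori} there is $M'\ge M$ such that, for large $n$, we have $\|u_n\|_E\le M'\sqrt k$ outside an event of probability $a$. For $0<\beta<\frac12\min S(\vtr)$, choose a profile with $S(\vtr)-\beta<\sigma_F\le S(\vtr)$, and take $\sigma=\sigma_F$. The constants in Lemma~\ref{l:g} are then independent of $\beta$ and $T$. Comparing Lemmas~\ref{l:lower} and~\ref{l:upper}, and using \eqref{e:g} and \eqref{e:weak}, we obtain
\[
 \int d_n\,g^2\le C\beta k+2C_Fk/\sqrt T+2Z+o_\bbP(k),\qquad\bbE Z\le C_{M'}k/T .
\]
Choose $\beta$ small and then $T$ large. For large $n$ we get $\int d_ng^2\le a^4k$ outside an event of probability $2a$. Since $d_n\ge0$, this implies
\[
 |\{d_n>a\}|\le a+|\{g^2\le a^2k\}| .
\]
By Lemma~\ref{l:g} each $g(x)$ has a density bounded by $Ck^{-1/2}$. The last term thus has expectation at most $Ca$, with $C$ independent of $a$. Hence $\limsup_n\bbE\int\min(\chi_nd_n,1)\lesssim a$, and $a$ was arbitrary.
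\end{proof}

\begin{corollary}\label{c:incons}
Let $\kappa>\kappa^*$, and let $\mathcal O\subset X$ be the open set of those $u$ for which $s(\phi(u(x)))<S(\phi(u(x)))$ at some $x$.
\begin{itemize}
\item[i)] For every regular $\utr\in\mathcal O$ there is $c>0$ such that $\|u_n-\utr\|_\infty>c$ with high probability. If $\phi'$ is bounded, no subsequence of $u_n$ converges to $\utr$ in measure.
\item[ii)] If $\phi$ is not affine, then $\mathcal O$ contains constant functions and $\mu_0(\mathcal O)>0$.
\end{itemize}
\end{corollary}

\begin{proof}
i) If $S\equiv\infty$, use Theorem~\ref{t:main}\,i). Otherwise $S(\vtr)-s(\vtr)\ge2a>0$ on some nonempty open set. For small $c$, we have $d_n\ge a$ at each point of that set where $|u_n-\utr|\le c$. Both claims now follow from Theorem~\ref{t:main}\,ii).

ii) As $\mu_0$ has full support, it suffices to show that $s$ is not concave. Suppose that it is. If $\Omega=\R$, then $s>0$ is constant and $\phi$ is affine. If $\Omega$ has a finite endpoint $v_0$, then $s(v)\ge c|v-v_0|$ near $v_0$. So $\psi'=s^{-1/2}$ is integrable there, although $|\psi(v)|\to\infty$ as $v\to v_0$. This is a contradiction.
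\end{proof}

\section{Posterior Consistency and the Critical Blur}\label{s:cons}

We now show that the failure is specific to the MAP estimator, and that it disappears for milder blur.

\subsection{Consistency of the Posterior Measure}

The next statement is Doob's theorem \cite{Doob} for the model \eqref{e:data}. We include its short proof. Let $B^\rho(z)$ be the ball in $X$ with centre $z$ and radius $\rho$.

\begin{proposition}\label{p:doob}
For $\mu_0$-almost every $\utr$ and all $\rho>0$, $\mu^{y_n}(B^\rho(\utr))\to1$ in probability. For almost every $\utr$ the posterior mean converges to $\utr$ in $X$, in probability.
\end{proposition}

\begin{proof}
Let $u\sim\mu_0$, let $W$ be an independent cylindrical Brownian motion, and realise the data as $y_n=\Pi_n(\cG(u)+n^{-2}W_{n^2})$. The variables $m^{-2}W_{m^2}-n^{-2}W_{n^2}$, $m<n$, are jointly independent of $(u,W_{n^2})$. So $\mu^{y_n}$ is the law of $u$ given $\cF_n=\sigma(y_1,\dots,y_n)$.

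Each Fourier coefficient of $y_n$ converges almost surely to that of $\cG(u)$. Since $b>0$ and $\phi$ is injective, $u$ is measurable with respect to the completion of $\cF_\infty$. Apply the martingale convergence theorem to $u$, and to the indicators of a countable base of $X$. Fubini's theorem then gives the result.
\end{proof}

\begin{corollary}\label{c:iff}
Let $\kappa>\kappa^*$. Then $\|u_n-\utr\|_X\to0$ in probability for $\mu_0$-almost every $\utr$ if and only if $\phi$ is affine.
\end{corollary}

\begin{proof}
For affine $\phi$ the posterior is Gaussian with mean $u_n$, and Proposition~\ref{p:doob} applies. Otherwise use Lemma~\ref{l:reg} and Corollary~\ref{c:incons}.
\end{proof}

\begin{remark}
Fix $\rho>0$. For almost every truth, with high probability, any ball of radius $\rho$ with at least half the maximal posterior mass meets $B^\rho(\utr)$. Its centre is then within $2\rho$ of $\utr$. Hence the limit of small radius, which defines MAP estimators in \cite{DLSV}, does not commute with the limit of small noise.
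\end{remark}

\subsection{Consistency below the Threshold}

\begin{theorem}\label{t:mild}
Suppose that $1<\kappa<\kappa^*$, that $b(\ell)\ge c(1+|\ell|)^{-\kappa}$ for some $c>0$, and that $\phi'$ is bounded. Then $u_n\to\utr$ in measure for every regular $\utr$.
\end{theorem}

\begin{proof}
Now $N=L^{2\alpha}$ in Lemma~\ref{l:approx}, and summing its bounds gives
\[
 n^2\|K(w-\vtr)\|^2\lesssim N/T+NT^{4\alpha-2}(k/N)^{2\alpha}\bigl(1+L^{4\alpha-1-2\kappa}\bigr)\log L .
\]
Here $k/N$ is a negative power of $n$, and $(k/N)^{2\alpha}L^{4\alpha-1-2\kappa}=L^{6\alpha-1-4\alpha^2}\le L^{-5}$. Take $T$ to be a small positive power of $n$, and put $e=v_n-\vtr$. By \eqref{e:crude} and Lemma~\ref{l:coer} there is $c\in(0,1)$ such that, with high probability,
\begin{equation}\label{e:margin}
 \|u_n\|_E+n\|\Pi_nKe\|\le L^{\alpha-c}.
\end{equation}
We work on this event.

Let $\omega=L^{1-c/(2\alpha)}$ and $\omega'=\sqrt{\omega L}$. Let $H$ be convolution in $x_2$ with a smooth probability density, rescaled to be supported in $|x_2|\le1/\omega'$. We claim that $\|He\|\to0$. On the rows $|\ell|>L$ the symbol of $H$ is smaller than any power of $L$, while $\|e\|\lesssim L^\alpha$. The frequencies $|\ell|\le L$, $|j|\le n$ contribute $\lesssim L^\kappa\|\Pi_nKe\|\le L^{-c}$. The frequencies $|j|>n$ contribute at most $\|\partial_1v_n\|/n+o(1)=o(1)$. This proves the claim.

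Let $u^-$ consist of the rows $|\ell|\le\omega$ of $u_n$. By \eqref{e:margin}, $\|u_n-u^-\|\le L^{-c/2}$. Since $\phi$ is Lipschitz, we conclude that
\begin{equation}\label{e:moll}
 \|H\phi(u^-)-\vtr\|\to0 .
\end{equation}
For fixed $t\in\R$ and $x_1$, the trigonometric polynomial $u^-(x_1,\cdot)-t$ changes sign at most $2\omega$ times. So, outside a set of measure $O(\omega/\omega')$, the inequality $u^->t$ implies $H\phi(u^-)\ge\phi(t)$, and $u^-<t$ implies $H\phi(u^-)\le\phi(t)$. By \eqref{e:moll}, for each $a>0$ the measures of
\[
 \{u^->t,\ \utr<t-a\}\quad\mbox{and}\quad\{u^-<t,\ \utr>t+a\}
\]
tend to zero. Finitely many such sets, with $t\in a\Z$, cover $\{|u^--\utr|>3a\}$. Thus $u^-$, and hence $u_n$, converges to $\utr$ in measure.
\end{proof}

Theorem~\ref{t:mild} and Corollary~\ref{c:incons} locate the transition at $\kappa^*$ for every non-affine link with bounded derivative. We do not settle the case $\kappa=\kappa^*$, nor the case of unbounded $\phi'$ with $\kappa<\kappa^*$.

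\section{Applications in Imaging}\label{s:app}

In this section $\kappa>\kappa^*$ and $\utr$ is regular. One may take a Gaussian blur and $\alpha=2$, the order of the prior in the fluid mechanics experiment of \cite{DLSV}. For this prior $\kappa^*=6$.

\subsection{Log-Normal Priors}

For $\phi=\exp$ we have $s(v)=v^2$ on $(0,\infty)$, so $S\equiv\infty$. Since $\phi'=\phi$, Theorem~\ref{t:main} and Lemma~\ref{l:reg} give the following.

\begin{corollary}\label{c:logn}
Let $\phi=\exp$. For every $\utr\in E$, and for $\mu_0$-almost every $\utr$,
\[
 \|\e^{u_n}-\e^{\utr}\|_{L^2}\to\infty\quad\mbox{and}\quad\|u_n-\utr\|_\infty\to\infty\quad\mbox{in probability.}
\]
\end{corollary}

For almost every truth, the posterior computed from the same data concentrates at $\utr$ in the supremum norm.

\subsection{Logistic and Softplus Links}

For $\phi(t)=1/(1+\e^{-t})$ we have $s(v)=v^2(1-v)^2$ on $(0,1)$. The envelope equals $s$ on $[\frac13,\frac23]$, where $s$ is strictly concave, and equals $\frac4{27}\min(v,1-v)$ elsewhere. On $\{\vtr<\frac13\}$,
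\[
 d_n=\tfrac4{27}v_n-v_n^2(1-v_n)^2=v_n\bigl(v_n-\tfrac13\bigr)^2\bigl(\tfrac43-v_n\bigr).
\]
So on this set the distance from $v_n$ to $\{0,\frac13\}$ tends to zero in measure. Since $v_n$ is bounded and its Fourier coefficients converge, the value $\frac13$ is taken with local proportion $3\vtr(x)$. Symmetrically, on $\{\vtr>\frac23\}$ the limiting values are $\frac23$ and $1$. On $\{\frac13<\vtr<\frac23\}$ the tangent meets $s$ only at $\vtr$, and $v_n\to\vtr$ in measure.

For $\phi(t)=\log(1+\e^t)$ we have $s(v)=(1-\e^{-v})^2$. The tangent through the origin touches $s$ at the positive root $v_c\approx1.256$ of $\e^v=1+2v$. The image is therefore recovered in measure where $\vtr>v_c$. Where $\vtr<v_c$, its limiting values are $0$ and $v_c$.

\subsection{Nearly Linear Problems}

Let $\phi(t)=t+a\sin t$ with $0<a<1$. Then $S\equiv(1+a)^2$ and $d_n=(1+a)^2-(1+a\cos u_n)^2$. However small $a$ is, and for every regular truth, the distance from $u_n$ to $2\pi\Z$ tends to zero in measure.

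The forward map in this example is globally Lipschitz. If $b(\ell)=(1+|\ell|)^{-\kappa}$, then \eqref{e:moser} and interpolation give the stability estimate $\|u-u'\|\le C\|\cG(u)-\cG(u')\|^{\alpha/(\alpha+\kappa)}$ on bounded subsets of $E$. Lipschitz continuity, H\"older stability and a smooth truth are therefore not enough to make the MAP estimator of a fixed prior consistent. Nor is the failure visible in the fit to the data: by \eqref{e:apriori},
\[
 \|\Pi_n(\cG(u_n)-\cG(\utr))\|=O_\bbP\bigl(n^{-1+1/(2\alpha)}\bigr).
\]
Consistency in the data space, the form studied in \cite{DLSV}, thus still holds at a polynomial rate.

\begin{thebibliography}{99}
\bibitem{ABDH} S.~Agapiou, M.~Burger, M.~Dashti and T.~Helin, \emph{Sparsity-promoting and edge-preserving maximum a posteriori estimators in non-parametric Bayesian inverse problems}, Inverse Problems, 34 (2018), 045002.
\bibitem{Bog} V.~I.~Bogachev, \emph{Gaussian Measures}, AMS, 1998.
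\bibitem{Bony} J.-M.~Bony, \emph{Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires}, Ann. Sci. \'Ecole Norm. Sup., 14 (1981), pp.~209--246.
\bibitem{DLSV} M.~Dashti, K.~J.~H.~Law, A.~M.~Stuart and J.~Voss, \emph{MAP estimators and their consistency in Bayesian nonparametric inverse problems}, Inverse Problems, 29 (2013), 095017.
\bibitem{DF} P.~Diaconis and D.~Freedman, \emph{On the consistency of Bayes estimates}, Ann. Statist., 14 (1986), pp.~1--26.
\bibitem{Doob} J.~L.~Doob, \emph{Application of the theory of martingales}, in Le Calcul des Probabilit\'es et ses Applications, CNRS, 1949, pp.~23--27.
\bibitem{DHS} M.~M.~Dunlop, T.~Helin and A.~M.~Stuart, \emph{Hyperparameter estimation in Bayesian MAP estimation: parameterizations and consistency}, SMAI J. Comput. Math., 6 (2020), pp.~69--100.
\bibitem{HM} B.~Hofmann and P.~Math\'e, \emph{Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales}, Inverse Problems, 34 (2018), 015007.
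\bibitem{KVZ} B.~T.~Knapik, A.~W.~van der Vaart and J.~H.~van Zanten, \emph{Bayesian inverse problems with Gaussian priors}, Ann. Statist., 39 (2011), pp.~2626--2657.
\bibitem{Lam} H.~Lambley, \emph{Strong maximum a posteriori estimation in Banach spaces with Gaussian priors}, Inverse Problems, 39 (2023), 125010.
\bibitem{LWDF} A.~Levin, Y.~Weiss, F.~Durand and W.~T.~Freeman, \emph{Understanding and evaluating blind deconvolution algorithms}, in Proc. IEEE CVPR, 2009.
\bibitem{Mul} S.~M\"uller, \emph{Variational models for microstructure and phase transitions}, in Lecture Notes in Math. 1713, Springer, 1999, pp.~85--210.
\bibitem{NS} J.~Neyman and E.~L.~Scott, \emph{Consistent estimates based on partially consistent observations}, Econometrica, 16 (1948), pp.~1--32.
\bibitem{NT} R.~Nickl and E.~S.~Titi, \emph{On posterior consistency of data assimilation with Gaussian process priors: the 2D-Navier-Stokes equations}, Ann. Statist., 52 (2024).
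\bibitem{NGW} R.~Nickl, S.~van de Geer and S.~Wang, \emph{Convergence rates for penalized least squares estimators in PDE constrained regression problems}, SIAM/ASA J. Uncertain. Quantif., 8 (2020), pp.~374--413.
\bibitem{Tay} M.~E.~Taylor, \emph{Partial Differential Equations III}, 2nd ed., Springer, 2011.
\end{thebibliography}

\end{document}
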